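# ENSEMBLE++ REGRET VIA A VOLUME ARGUMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear Ensemble++ attains Thompson-sampling regret in linear contextual bandits with $O(d\log T)$ ensemble members. The difficulty in proving this is to show that an incrementally updated random factor tracks the posterior covariance, although the factor itself selects the data. The existing proof combines a sequential Johnson–Lindenstrauss theorem, a separate treatment of the prior, and two covering arguments. We replace these by one Chernoff bound and one comparison of volumes. If tracking fails, a whole ellipsoid of vectors witnesses the failure, whereas each fixed vector is very unlikely to be a witness. A second-moment argument then gives the regret bound for all index distributions at once. The proof needs a smaller ensemble than the original. For Gaussian, spherical and cube indices, it also removes a factor $\sqrt{\log T}$ from the regret on compact decision sets.

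## 1 INTRODUCTION

An agent that learns from its own actions needs an estimate of uncertainty that is cheap to update and remains valid under adaptive data collection. *Ensemble++* (Li et al., 2025) keeps a $d\times M$ random matrix as an approximate square root of the posterior covariance, and explores with random combinations of its columns. The main theorem of that paper, called *the source* below, bounds its regret in linear contextual bandits when $M$ is of order $d\log T$. Our references to numbered statements follow the submitted version.

The existing proof is long for three reasons:

- **An imported concentration theorem.** A single direction is controlled by the sequential random projection theorem of Li (2024). That theorem needs a stopped process, a self-normalized inequality and parameter tuning.
- **Two discretizations.** One net handles the prior. A finer one handles the posterior, through a Lipschitz estimate that involves the very norm being bounded.
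- **Case analysis.** Each index distribution has its own concentration and anti-concentration argument.

**This paper makes three contributions.**

1. **Covariance Tracking from First Principles**: Lemma 1 proves the source's key lemma without nets or projection theorems.
2. **One Regret Argument**: Theorem 1 follows from a short one-round inequality and one application of Azuma's inequality. It covers finite and compact decision sets, fixed or time-varying.
3. **Sharper Guarantees**: The factor $\sqrt M$ in the regret becomes $\sqrt d$. The sparse index distribution, for which the source has no bound, is also covered.

Our target is the theorem as developed in the source's Appendix F.2 and used in its Table 2. There the perturbation is inflated by a confidence radius that contains a log-determinant. The main text of the submitted version omits both the inflation and the log-determinant, and the published version includes both. Appendix E shows that the statement is false as originally printed.

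**Organization of the Paper** Sections 2 and 3 give the setting and the obstacle. Section 4 describes the algorithm and the proof strategy, Section 5 states the results, and Section 6 concludes. Appendix A discusses earlier work. Appendices B–D contain the complete proof.

## 2 BACKGROUND

**Sequential Decision Making** We identify actions with their feature vectors. In round $t\le T$, the agent sees a nonempty compact subset $\mathcal A_t$ of the unit ball of $\mathbb R^d$, which may depend on the past. It plays $x_t\in\mathcal A_t$ and observes $Y_t=\langle x_t,\theta^*\rangle+\omega_t$. Its regret is

$$R(T)=\sum_{t=1}^T\Delta_t(x_t),\qquad \Delta_t(a)=\max_{b\in\mathcal A_t}\langle b-a,\theta^*\rangle .$$

**Assumption 1.** *We have $\|\theta^*\|\le S$. Given the observed history, $\mathcal A_t$ and $x_t$, the noise $\omega_t$ is $1$-sub-Gaussian.*

A random vector $z$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{\langle g,z\rangle}\le e^{\sigma^2\|g\|^2/2}$ for every $g$. It is *isotropic* if $\mathbb E zz^\top=I$. We write $\|u\|_V^2=u^\top Vu$.

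**Ridge Regression** Fix $\lambda>0$ and $\delta\in(0,1)$, and put

$$V_t=\lambda I+\sum_{s=1}^t x_sx_s^\top,\qquad \mu_t=V_t^{-1}\sum_{s=1}^t x_sY_s,\qquad \Lambda=d\log\Big(1+\frac T{\lambda d}\Big),\qquad L=\log\frac3\delta .$$

The source's $\boldsymbol\Sigma_t$ is $V_t^{-1}$. Applying AM–GM to the eigenvalues gives $\log(\det V_T/\det V_0)\le\Lambda$. Hence

$$\beta_t:=\sqrt\lambda S+\sqrt{2L+\log\frac{\det V_{t-1}}{\det V_0}}\ \le\ \beta:=\sqrt\lambda S+\sqrt{2L+\Lambda}.$$

Like the source, we use the standard confidence ellipsoid (Abbasi-Yadkori et al., 2011, Theorem 2), which holds for any policy. Under Assumption 1, with probability at least $1-\delta/3$,

$$\|\mu_{t-1}-\theta^*\|_{V_{t-1}}\le\beta_t\quad\text{for all }t\ge1. \tag{1}$$

## 3 SEQUENTIAL DEPENDENCY

Ensemble++ accumulates the sum $\sum_s x_sz_s^\top$, where each $z_s$ is a random unit vector in $\mathbb R^M$. For actions fixed in advance, this is an ordinary random projection. Here $x_s$ depends on the earlier perturbations, so conditioning on the actions changes the law of those perturbations.

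The error along one fixed vector is nevertheless a martingale. The obstacle is to control all vectors simultaneously in the norm $\|\cdot\|_{V_t}$, which is random. A net must be chosen in advance, so it must be fine enough for every shape that this norm could take. A volume argument needs only $\det V_t$.

## 4 METHODS

**Linear Ensemble++** Let $P_z$ be a $1/\sqrt M$-sub-Gaussian distribution on the unit sphere of $\mathbb R^M$, and let $P_\zeta$ be an isotropic distribution on $\mathbb R^M$. Every draw below is independent of all that precedes it.

---

**Algorithm 1** Linear Ensemble++ (Li et al., 2025)

1. Draw the $d$ rows of $Z_0$ from $P_z$, and set $\mathbf A_0=V_0^{-1/2}Z_0$.
2. For $t=1,\dots,T$:
   - Draw $\zeta_t\sim P_\zeta$, and set $\theta_t=\mu_{t-1}+2\beta_t\mathbf A_{t-1}\zeta_t$.
   - Play $x_t\in\arg\max_{a\in\mathcal A_t}\langle a,\theta_t\rangle$, and observe $Y_t$.
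   - Draw $z_t\sim P_z$, and set $\mathbf A_t=V_t^{-1}(V_{t-1}\mathbf A_{t-1}+x_tz_t^\top)$.

---

The factor $2\beta_t$ is the one used in the source's proof of optimism (its Appendix F.2.2). Other initializations are covered in Appendix B.2. Unrolling the recursion gives

$$\mathbf A_t=V_t^{-1}B_t,\qquad B_t=V_0^{1/2}Z_0+\sum_{s=1}^t x_sz_s^\top. \tag{2}$$

**Key Proof Principles** **1.** Treat the prior as $d$ additional rounds. **2.** Stop when tracking first fails in any direction. **3.** Bound the expected volume of the vectors that witness this failure from above and below. **4.** In the regret analysis, split the sampling error into a term that does not depend on the action and a term that does not depend on the index.

## 5 THEORETICAL INSIGHT AND REGRET ANALYSIS

### 5.1 Key Lemma: Covariance Tracking

**Lemma 1** (Covariance Tracking). *Fix any $V_0\succ0$ and $\varepsilon\in(0,1/2]$. Suppose that the rows of $Z_0$, and then $x_1,z_1,\dots,x_T,z_T$, are revealed in this order. Suppose that each row of $Z_0$ and each $z_t$ has unit norm and is $1/\sqrt M$-sub-Gaussian given everything revealed before it. Let $V_t=V_0+\sum_{s=1}^tx_sx_s^\top$, define $B_t$ by (2), and let $\Lambda$ be a constant with $\log(\det V_T/\det V_0)\le\Lambda$ almost surely. Then*

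$$(1-\varepsilon)V_t\preceq B_tB_t^\top\preceq(1+\varepsilon)V_t\quad\text{for all }0\le t\le T,$$

*except with probability at most $2\cdot8^d\exp(\Lambda/2-\varepsilon^2M/48)$.*

**Significance** Take $\varepsilon=1/2$. If

$$M\ge192\Big(d\log8+\frac\Lambda2+\log\frac6\delta\Big), \tag{3}$$

then (2) shows that, with probability at least $1-\delta/3$,

$$\tfrac12V_t^{-1}\preceq\mathbf A_t\mathbf A_t^\top\preceq\tfrac32V_t^{-1}\quad\text{for all }0\le t\le T. \tag{4}$$

The source assumes

$$M\ge320\Big(d\log\frac{2+96\sqrt{1+T/\lambda}}{\delta}+\log\Big(1+\frac T\lambda\Big)\Big)\ge320\Big(d\log96+\frac\Lambda2+\log\frac1\delta\Big), \tag{5}$$

which implies (3). For a general prior, the same comparison holds with $\lambda$ replaced by the least eigenvalue of $V_0$. Thus Lemma 1 contains the source's Lemma 1. It is proved in Appendix B.

### 5.2 Regret Bound for Linear Ensemble++

The index distribution enters through two numbers. The first is

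$$p=\inf_{\|v\|=1}\mathbb P\big(\langle v,\zeta\rangle\ge1/\sqrt2\big),\qquad\zeta\sim P_\zeta .$$

The second is $\rho=\sqrt d$. If $P_\zeta$ is $1$-sub-Gaussian and $|\mathcal A_t|\le K$ for all $t$, we instead take $\rho=\sqrt{d\wedge4\log(2K)}$.

**Theorem 1** (Distribution-dependent Regret). *Suppose that Assumption 1 holds, $p>0$, and $M$ satisfies (3). With probability at least $1-\delta$, Algorithm 1 satisfies*

$$R(T)\le\frac1p\Big(15\rho\beta\sqrt{T\Lambda}+12S\Lambda+6S\sqrt{TL}\Big). \tag{6}$$

*If $S\le1$ or $\lambda\ge1$, then on the same event*

$$R(T)\le\frac{21(\rho+\sqrt L)}{p}\,\beta\sqrt{Td\log\Big(1+\frac T{\lambda d}\Big)}. \tag{7}$$

The source's proof uses the normalization $S=1$. Theorem 1 is proved in Appendix C.

**Index Reference Distributions** Table 1 compares the constants. The entries for this paper are derived in Appendix D.

| $P_\zeta$ | Gaussian | Sphere, Cube | Coordinate | $s$-Sparse |
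|---|---|---|---|---|
| Source's $\rho(P_\zeta)$ | $\rho_1\wedge\rho_3$ | $\rho_2\wedge\rho_3$ | $\rho_2$ | $\rho_2$ |
| Our $\rho^2$ | $d\wedge4\log(2K)$ | $d\wedge4\log(2K)$ | $d$ | $d$ |
| Source's $p(P_\zeta)$ | constant | constant | $1/(2M)$ | none |
| Our lower bound on $p$ | $1/24$ | $1/24$ | $1/(8M)$ | $\frac1{24}\wedge\frac s{8M}$ |

Table 1: The source has $\rho_1=O(\sqrt{M\log(M/\delta)})$, $\rho_2=O(\sqrt M)$ and $\rho_3=O(\sqrt{\log(K/\delta)})$.

**Implications** Condition (3) gives $\rho+\sqrt L\le\sqrt M$. For sub-Gaussian indices and $K\ge2$ actions, we also have $\rho+\sqrt L=O(\sqrt{\log(K/\delta)})$. The source specifies $\rho(P_\zeta)$ only up to an absolute constant, so (7) implies its theorem in every column of Table 1.

**Remark 1** (Efficiency). *Fix $\lambda,S,\delta$, and use a Gaussian, spherical or cube index. The regret is $O(d\sqrt{T\log K}\log T)$ on finite decision sets. On compact sets it is $O(d^{3/2}\sqrt T\log T)$, against $O(d^{3/2}\sqrt T(\log T)^{3/2})$ in the source. Neither of our bounds grows with $M$.*

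**Remark 2** (Flexibility). *The proof accommodates the source's other conventions. If $\beta_t$ uses $\log(1/\delta)$ in place of $L$, then (1) fails with probability at most $\delta$, and the theorem holds with probability at least $1-2\delta$. An inflation $\gamma\beta_t$ with $0<\gamma\le2$ only changes the threshold in the definition of $p$ to $\sqrt2/\gamma$.*

## 6 CONCLUSION AND FUTURE WORK

The guarantee for linear Ensemble++ rests on a scalar Chernoff bound and a ratio of volumes. The term $d\log T$ in the ensemble size is the logarithm of that ratio.

**Future Directions** Hwang & Oh (2026) reduce the size needed by classical ensemble sampling by occasionally redrawing the ensemble. Our argument does not determine the smallest size that suffices for Ensemble++ without redrawing.

# APPENDIX

## A ADDITIONAL RELATED WORK

The only earlier proof of the Ensemble++ theorem known to us is the source's. Its published version retains the sequential projection theorem and the covering argument. Janz et al. (2024, 2026) and Hwang & Oh (2026) study algorithms that select a single ensemble member, and they also use nets. The last two papers obtain $\tilde O(d^{3/2}\sqrt T)$ regret with Gaussian perturbations through a Brownian embedding. Our bound for the coordinate index does not recover that rate.

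The martingale identity in Appendix B, and stopping at the first failure, come from the scalar analysis of Li (2024). Goranci et al. (2026) use a similar matrix stopping time in adaptive online sparsification.

Averaging over a parameter in place of a union bound is the idea behind the method of mixtures (Robbins & Siegmund, 1970; Abbasi-Yadkori et al., 2011). Oliveira (2016) and Zhivotovskiy (2021) apply its PAC-Bayesian form to quadratic forms of independent samples. The closest precedent for our volume step is Ziemann (2024), who uses uniform measures on nested ellipsoids for vector martingales. Shrinking a convex body toward a good point is also familiar from Blum & Kalai (1999). Our contribution is to apply such a comparison to the stopped covariance error, with the prior included.

Lemma 2 is a variant of the comparison with a fixed good action used by Agrawal & Goyal (2013) and Kveton et al. (2019). Hamidi & Bayati (2020) show that exact linear Thompson sampling also needs inflation.

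## B TECHNICAL DETAILS FOR COVARIANCE TRACKING IN LEMMA 1

### B.1 PROOF OF LEMMA 1

**The prior as $d$ rounds.** For $s=1-d,\dots,0$, let $x_s$ be column $s+d$ of $V_0^{1/2}$, and let $z_s^\top$ be row $s+d$ of $Z_0$. Set $V_t=V_0$ for $t<0$. With all sums starting at $1-d$, define for $-d\le t\le T$

$$B_t=\sum_{s\le t}x_sz_s^\top,\qquad D_t=B_tB_t^\top-\sum_{s\le t}x_sx_s^\top,\qquad E_t=V_t^{-1/2}D_tV_t^{-1/2}.$$

This agrees with (2). Also $\sum_{s\le t}x_sx_s^\top\preceq V_t$, with equality for $t\ge0$.

Let $\tau$ be the first $t$ at which the operator norm $\|E_t\|$ exceeds $\varepsilon$, and let $\tau=T$ if there is none. It suffices to bound the probability of $F=\{\|E_\tau\|>\varepsilon\}$. Put $\ell=\varepsilon/2$, and define the random set of *witnesses*

$$W=\{u\in\mathbb R^d:\ \|u\|_{V_\tau}\le1,\ |u^\top D_\tau u|\ge\ell\}.$$

It lies in the fixed ellipsoid $\mathcal K=\{u:\|u\|_{V_0}\le1\}$.

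**A fixed vector is rarely a witness.** Fix $u$. Since $\|z_s\|=1$, expanding $\|B_s^\top u\|^2$ gives

$$u^\top D_\tau u=\sum_{s\le\tau}\langle g_s,z_s\rangle,\qquad g_s=2\langle u,x_s\rangle B_{s-1}^\top u .$$

For $s\le\tau$ we have $\|E_{s-1}\|\le1/2$, so $B_{s-1}B_{s-1}^\top\preceq\frac32V_{s-1}\preceq\frac32V_\tau$. Therefore

$$Q:=\sum_{s\le\tau}\|g_s\|^2\le6\|u\|_{V_\tau}^2\sum_{s\le\tau}\langle u,x_s\rangle^2\le6\|u\|_{V_\tau}^4 .$$

The vector $g_s\mathbf 1\{s\le\tau\}$ is determined before $z_s$ is revealed. Successive conditioning thus gives, for every real $\nu$,

$$\mathbb E\exp\Big(\nu\,u^\top D_\tau u-\frac{\nu^2Q}{2M}\Big)\le1 .$$

If $u\in W$, then $Q\le6$, and for one of the two values $\nu=\pm\ell M/6$ the exponent is at least $\ell^2M/12$. By Markov's inequality,

$$\mathbb P(u\in W)\le2e^{-\ell^2M/12}. \tag{8}$$

**A failure has many witnesses.** On $F$, choose a unit vector $v$ with $E_\tau v=\pm\|E_\tau\|v$. Every $y=(7v+h)/8$ with $\|h\|\le1$ satisfies $\|y\|\le1$ and

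$$|y^\top E_\tau y|\ge\frac{49-14-1}{64}\|E_\tau\|\ge\ell .$$

Hence $V_\tau^{-1/2}y\in W$. These $y$ fill a ball of radius $1/8$, so on $F$,

$$\frac{\operatorname{vol}W}{\operatorname{vol}\mathcal K}\ge8^{-d}\sqrt{\frac{\det V_0}{\det V_\tau}}\ge8^{-d}e^{-\Lambda/2}. \tag{9}$$

**Comparing the two.** By (9), Fubini's theorem and (8),

$$8^{-d}e^{-\Lambda/2}\,\mathbb P(F)\le\frac{\mathbb E\operatorname{vol}W}{\operatorname{vol}\mathcal K}=\frac1{\operatorname{vol}\mathcal K}\int_{\mathcal K}\mathbb P(u\in W)\,du\le2e^{-\varepsilon^2M/48}.\qquad\square$$

### B.2 OTHER INITIALIZATIONS

This subsection is not needed for Algorithm 1. The source's analysis uses the prior only through the event $\|Z_0Z_0^\top-I\|\le1/4$. Under the source's condition (5), our argument covers any such $Z_0$.

Condition on $Z_0$, start at time $0$, and repeat the proof with $D_t-D_0$ in place of $D_t$ and with $\varepsilon=1/4$. Since $\pm D_0\preceq V_0/4$, we still have $\frac12V_t\preceq B_tB_t^\top\preceq\frac32V_t$ as long as no failure has occurred. So (8) is unchanged.

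In the volume step, use $y=(31v+h)/32$. This allows $\ell=7/32$, because $(961-62-1)/1024\ge7/8$. Thus (4) fails with conditional probability at most $2\cdot32^de^{\Lambda/2-M/251}$, which is at most $\delta/5$ under (5).

The published version gives $Z_0$ independent $\mathcal N(0,1/M)$ entries. Its singular values then lie within $(\sqrt d+r)/\sqrt M$ of $1$, except with probability $2e^{-r^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). For $r^2=2\log(16/\delta)$, condition (5) gives $M\ge72(\sqrt d+r)^2$. Hence $\|Z_0Z_0^\top-I\|\le1/4$ except with probability $\delta/8$. As $\delta/5+\delta/8<\delta/3$, Theorem 1 also holds for this initialization under (5).

## C TECHNICAL DETAILS IN REGRET ANALYSIS

### C.1 GENERAL BOUND FOR ONE ROUND

**Lemma 2.** *Fix a decision set $\mathcal A$ whose gap function satisfies $\Delta\le2S$. Let $\theta$ be random, and let $x$ maximize $\langle\cdot,\theta\rangle$ over $\mathcal A$. Suppose that:*

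1. *$|\langle a,\theta-\theta^*\rangle|\le r+c(a)$ for all $a\in\mathcal A$, where $r\ge0$ is a random variable and $c\ge0$ is a deterministic function;*
2. *the event $O=\{\langle x,\theta\rangle\ge\max_{a\in\mathcal A}\langle a,\theta^*\rangle\}$ has probability at least $p>0$.*

*Then $\mathbb E\Delta(x)\le\frac3p\,\mathbb E[r+\bar c(x)]$, where $\bar c=c\wedge2S$.*

*Proof.* For $b\in\mathcal A$, the choice of $x$ gives $\Delta(x)-\Delta(b)\le\langle b-x,\theta^*-\theta\rangle$. On $O$, we have $\Delta(x)\le\langle x,\theta-\theta^*\rangle$. Consequently,

$$\Delta(x)\le\Delta(b)+\bar c(b)+\bar c(x)+2r\quad\text{always},\qquad \Delta(x)\le\bar c(x)+r\quad\text{on }O.$$

Replacing $c$ by $\bar c$ is valid because $\Delta(x)\le2S$ and all terms are nonnegative.

Let $m=\inf_b[\Delta(b)+\bar c(b)]$, a deterministic number. The second inequality gives $m\le2\bar c(x)+r$ on $O$, so $pm\le\mathbb E[2\bar c(x)+r]$. The first gives $\mathbb E\Delta(x)\le m+\mathbb E[\bar c(x)+2r]$. Combining these and using $p\le1$ proves the claim. $\square$

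### C.2 PROOF OF THEOREM 1

Write $w_t(a)=\|a\|_{V_{t-1}^{-1}}$. Let $\mathbb E_t$ condition on everything before $\zeta_t$ is drawn, including $\mathcal A_t$. Let $G_t$ be the event that (1) holds at $t$ and (4) holds at $t-1$. It is determined before $\zeta_t$, and $\mathbb P(\bigcap_{t\le T}G_t)\ge1-2\delta/3$. In the next two steps we work on $G_t$.

**Optimism.** Let $a^*$ be optimal in $\mathcal A_t$. By (1),

$$\langle a^*,\theta_t-\theta^*\rangle\ge\beta_t\big(2\langle\mathbf A_{t-1}^\top a^*,\zeta_t\rangle-w_t(a^*)\big).$$

By (4), $\|\mathbf A_{t-1}^\top a^*\|\ge w_t(a^*)/\sqrt2$. The right side is therefore nonnegative with conditional probability at least $p$. This gives condition 2 of Lemma 2.

**Sampling error.** Let

$$\eta_t=\sup_{a\in\mathcal A_t\setminus\{0\}}\frac{|\langle a,\mathbf A_{t-1}\zeta_t\rangle|}{w_t(a)},$$

with $\sup\emptyset=0$. We claim that $\mathbb E_t\eta_t^2\le\frac32\rho^2$. Cauchy–Schwarz, isotropy and (4) give

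$$\mathbb E_t\eta_t^2\le\mathbb E_t\|\mathbf A_{t-1}\zeta_t\|_{V_{t-1}}^2=\operatorname{tr}(V_{t-1}\mathbf A_{t-1}\mathbf A_{t-1}^\top)\le\tfrac32d .$$

In the finite sub-Gaussian case, (4) also gives $\eta_t^2\le\frac32\max_aX_a^2$. Here $X_a$ is the inner product of $\zeta_t$ with the unit vector along $\mathbf A_{t-1}^\top a$. For an independent standard normal $g$,

$$\mathbb E_te^{X_a^2/4}=\mathbb E_te^{gX_a/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2 .$$

Jensen's inequality gives $\mathbb E_t\max_aX_a^2\le4\log(\sqrt2K)$, which completes the proof of the claim.

Put $\xi_t=\beta(1+2\eta_t)$. As $\rho\ge1$, we have $\mathbb E_t\xi_t^2\le\beta^2(1+\sqrt6\rho)^2\le12\rho^2\beta^2$. For any constant $\alpha>0$, (1) and AM–GM give

$$|\langle a,\theta_t-\theta^*\rangle|\le\xi_tw_t(a)\le\alpha\xi_t^2+\frac{w_t(a)^2}{4\alpha}\qquad(a\in\mathcal A_t).$$

This is condition 1 of Lemma 2, with $r=\alpha\xi_t^2$ and $\bar c_t=\frac{w_t^2}{4\alpha}\wedge2S$.

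**Summation.** The variable

$$U_t=\mathbf 1_{G_t}\Big(\Delta_t(x_t)-\frac3p\bar c_t(x_t)\Big)$$

lies in $[-6S/p,\,2S]$, and Lemma 2 gives $\mathbb E_tU_t\le36\alpha\rho^2\beta^2/p$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/3$,

$$\sum_{t=1}^TU_t\le\frac1p\Big(36\alpha\rho^2\beta^2T+8S\sqrt{TL/2}\Big).$$

For the remaining sum, use the elliptical potential argument. We have $\det V_t=(1+w_t(x_t)^2)\det V_{t-1}$, and $1\wedge y\le2\log(1+y)$ for $y\ge0$. Thus

$$\sum_{t=1}^T\bar c_t(x_t)\le\Big(2S+\frac1{4\alpha}\Big)\sum_{t=1}^T\big(1\wedge w_t(x_t)^2\big)\le\Big(2S+\frac1{4\alpha}\Big)2\Lambda .$$

Intersecting with $\bigcap_tG_t$, we obtain with probability at least $1-\delta$

$$pR(T)\le36\alpha\rho^2\beta^2T+\frac{3\Lambda}{2\alpha}+12S\Lambda+6S\sqrt{TL}.$$

The choice $\alpha=\sqrt{\Lambda/T}/(4\rho\beta)$ gives (6).

**The form (7).** Either extra hypothesis gives $S\le\beta$, and always $R(T)\le2ST$.

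- If $T\le\lambda d$, then $\Lambda\ge T/(2\lambda)$, so $2ST\le2S\sqrt{2\lambda T\Lambda}\le3\beta\sqrt{T\Lambda}$.
- If $T\le\Lambda$, then $2ST\le2\beta\sqrt{T\Lambda}$.
- Otherwise $1/2\le\Lambda\le T$, so $12S\Lambda+6S\sqrt{TL}\le(12+9\sqrt L)\beta\sqrt{T\Lambda}$.

Since $L\ge1$, (7) follows in each case. $\square$

## D INDEX DISTRIBUTIONS

All five distributions, scaled as in the source's Appendix G, are isotropic and invariant under coordinate sign changes. Let $X=\langle v,\zeta\rangle$ for a unit vector $v$. If $\mathbb EX^4\le\kappa$ for all $v$, the Paley–Zygmund inequality gives $\mathbb P(X^2\ge1/2)\ge1/(4\kappa)$. By symmetry, $p\ge1/(8\kappa)$.

**Gaussian, Sphere and Cube.** In each case, the even moments of $X$ are at most those of $\mathcal N(0,1)$.

- For the uniform law on $\{\pm1\}^M$, expand $X^{2k}$ and compare term by term.
- For the uniform law on $\sqrt M\,\mathbb S^{M-1}$, write a standard Gaussian vector as $r\zeta$ with $r$ independent of $\zeta$, and use $\mathbb Er^{2k}\ge(\mathbb Er^2)^k=1$.

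These laws are therefore $1$-sub-Gaussian, and $\kappa=3$ is valid. This also shows that the sphere and cube laws, divided by $\sqrt M$, are admissible choices of $P_z$.

**Coordinate and Sparse.** Here $\zeta$ has independent random signs of magnitude $\sqrt{M/s}$ on a uniformly chosen set of $s$ coordinates, and is zero elsewhere. The coordinate law is the case $s=1$. We have $\mathbb E\zeta_i^4=M/s$, and $\mathbb E\zeta_i^2\zeta_j^2=\frac{M(s-1)}{s(M-1)}\le1$ for $i\ne j$. Hence

$$\mathbb EX^4\le\frac Ms\sum_iv_i^4+3\sum_{i\ne j}v_i^2v_j^2\le\max\{3,M/s\}.$$

## E THE STATEMENT AS ORIGINALLY PRINTED

The submitted Theorem 1 displays its bound with $\sqrt\lambda\|\theta^*\|+\sqrt{2\log(1/\delta)}$ in place of $\beta$. The following examples, which play no part in our proof, show that this bound fails both without and with inflation. They use a Gaussian index, standard normal noise and any $M$ satisfying (5). The first two have $\lambda=S=1$.

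**Without inflation.** Let $\theta_t=\mu_{t-1}+\mathbf A_{t-1}\zeta_t$, with $d=1$, $\mathcal A_t=\{0,1\}$ and $\theta^*=1$. For large $k$, put $q=\mathbb P(\mathcal N(1,1)\le-k)=e^{-\Theta(k^2)}$.

With probability $q/2$, the agent first plays $1$ and sees $Y_1\le-k$. Then $\mu_1\le-k/2$ and $\|\mathbf A_1\|\le1$. Playing $0$ changes neither quantity. Until action $1$ is played again, each round selects it with probability at most $e^{-k^2/8}$.

For $T=\lfloor e^{k^2/8}/2\rfloor$, we thus have $R(T)=T-1$ with probability at least $q/4$. At $\delta=q/8$, the printed bound is only $O(k^3\sqrt T)$.

**With inflation.** Run Algorithm 1 with $\delta=1/4$, $T=d^3$ and $\theta^*=-d^{-1/2}(1,\dots,1)$. Round $t\le d$ offers only the basis vector $e_t$. Each later round offers $\{0,e_i\}$, where $i\equiv t\pmod d$.

For $t>d$, we have $\beta_t^2\ge d\log2$ and $w_t(e_i)\ge1/d$, so $d^{-1/2}\le2\beta_tw_t(e_i)$. On $G_t$, the score $\langle e_i,\theta_t\rangle$ is therefore conditionally Gaussian with mean at least $-3\beta_tw_t(e_i)$ and standard deviation at least $\sqrt2\beta_tw_t(e_i)$. So $e_i$ is played with probability bounded below by an absolute constant, at cost $d^{-1/2}$.

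Azuma's inequality gives $R(T)=\Omega(d^{5/2})$ with probability at least $3/4-o(1)$. The printed bound is $O(d^2\log d)$. The same argument applies when the inflation is any other positive constant multiple of $\beta_t$.

**Without normalization.** A bound of the form (7) needs some restriction on $S$ or $\lambda$. Take $d=T=1$, $\mathcal A_1=\{\pm1\}$, $\theta^*=S$, $\lambda=S^{-2}$ and $\delta=1/4$. The regret is $2S$ with probability $1/2$, while the right side of (7) is $O(\log S)$ as $S\to\infty$. Bound (6) holds without any such restriction.
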